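# Algebraic differential equations for the hard edge and bulk distributions of β-ensembles: classification for irrational β

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $\beta=1,2,4$, the limiting distributions of the smallest Wishart-Laguerre eigenvalue and of the bulk level spacing are expressible through Painlevé transcendents. For every irrational $\beta>0$ we determine whether these distributions satisfy any algebraic differential equation. For the weight $\lambda^\alpha e^{-\beta\lambda/2}$ with $\alpha>-1$, the hard edge distribution satisfies one if and only if $\alpha+j\beta/2$ is an integer for some integer $j\ge0$. In that case the equation can be taken linear. The gap probability and spacing density of the $\mathrm{Sine}_\beta$ process satisfy none for any irrational $\beta$. Moreover, the values of $\beta$ at which the spacing density satisfies an equation of given order and degree cannot accumulate in $(0,\infty)$. The proofs pass to infinite dimension in the recursion for the smallest eigenvalue, and then examine the exponents and denominators of the resulting expansion at the origin.

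## 1. Introduction

Much of the exact theory of eigenvalue distributions rests on differential equations. For $\beta=2$, Jimbo, Miwa, Môri and Sato expressed the bulk gap probability through Painlevé V [1]. Tracy and Widom obtained the corresponding Painlevé evaluation for the smallest Wishart-Laguerre eigenvalue at the hard edge [2]. Both results have analogues for $\beta=1,4$ [3].

The limiting distributions exist for all $\beta>0$ and can be described by diffusions [4, 5, 6]. It is therefore natural to look for an ordinary differential equation at general $\beta$. Rumanov pursued this at the hard and soft edges and found a Painlevé representation of the soft edge law for $\beta=6$ [7]; see also [8]. For arbitrary $\beta$, explicit hard edge formulae are known when the exponent $\alpha$ is a non-negative integer [9] or equals $-\beta/2$ [10]. A recent review is [11].

At finite dimension there are recursions for every $\beta$. Kumar [12], extending Edelman's scheme for real matrices [13], computed the smallest eigenvalue density for non-negative integer $\alpha$ by raising $\alpha$ one unit at a time. Related differential-difference systems go back to Davis [14]. They were developed by Forrester and Rains [15], who also studied their Frobenius solutions, and by Forrester and Kumar [16]. The size of these systems grows with the dimension, so they do not by themselves give an equation for the limit.

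Here we use the same recursion to show that, for irrational $\beta$, the limit usually satisfies no algebraic differential equation of any order or degree. At the hard edge the only exceptions are the integer exponents of [12] and their shifts by negative integer multiples of $\beta/2$. In the bulk there are no exceptions. We do not classify rational $\beta$, and we do not treat the soft edge.

Two classical principles are involved: a series solution of an algebraic differential equation has restricted exponents [17] and restricted denominators [18]. We need both, for complementary values of $\alpha$.

## 2. The ensembles and their limiting distributions

Throughout, $\theta=\beta/2$, $\mathbb N_0=\{0,1,\dots\}$, and
$$\gamma_k=k\big(\alpha+1+\theta(k-1)\big),\qquad k\in\mathbb N_0 .$$

### 2.1. Hard edge

The $\beta$-Wishart-Laguerre eigenvalues have joint density proportional to $|\Delta(\lambda)|^\beta\prod_{j=1}^n\lambda_j^\alpha e^{-\beta\lambda_j/2}$, where $\alpha>-1$ and $\Delta$ is the Vandermonde determinant. In the variables $x_j=\theta n\lambda_j$ this becomes
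$$P(x)\propto|\Delta(x)|^\beta\prod_j x_j^\alpha e^{-x_j/n},\qquad x_j>0. \tag{1}$$
Ramírez and Rider [4] proved that $\min_jx_j$ converges in law as $n\to\infty$. Let $F(s)$ be the probability that the limit exceeds $s$, and put $f=-F'$. Since the trace concentrates, the fixed trace ensemble has the same limit after rescaling.

### 2.2. Bulk

The circular $\beta$-ensemble with $n+1$ points on a circle of length $2\pi n$ converges to the $\mathrm{Sine}_\beta$ process [5, 6]. Let $E(s)$ be the probability that this process has no point in $(0,s)$. In this setting $f=2\pi E''$ denotes the spacing density.

Given a point at the origin, the other $n$ points have density
$$P(x)\propto\prod_{i<j}\Big|\sin\frac{x_i-x_j}{2n}\Big|^\beta\prod_j\Big|\sin\frac{x_j}{2n}\Big|^\alpha,\qquad 0<x_j<2\pi n, \tag{2}$$
with $\alpha=\beta$. The appendices also use (2) with other values $\alpha>0$.

## 3. Differential equations for the limiting distributions

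We call a smooth function $g$ *differentially algebraic* if
$$Q(s,g,g',\dots,g^{(r)})=0$$
on some interval $(0,s_0)$, for some nonzero complex polynomial $Q$. The smoothness of $F$ and $E$ is established in the course of the proofs.

**Theorem 1.** *Let $\beta>0$ and $\alpha>-1$.*

*(a) If $\alpha+j\beta/2=m$ with $j,m\in\mathbb N_0$, then $F$ satisfies a linear differential equation of order at most $(m+1)(j+1)$, with coefficients rational in $s$.*

*(b) If $\beta$ is irrational and there are no such $j,m$, then $F$ is not differentially algebraic.*

**Theorem 2.** *(a) If $\beta>0$ is irrational, then neither the gap probability nor the spacing density of $\mathrm{Sine}_\beta$ is differentially algebraic.*

*(b) For each $M$, consider the set of $\beta>0$ for which the spacing density satisfies an algebraic differential equation of order and total degree at most $M$. This set has no accumulation point in $(0,\infty)$.*

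The differentially algebraic analytic functions include the Painlevé transcendents. More generally, they include all components of solutions of finite systems $y'=R(s,y)$ with $R$ rational. The class is closed under arithmetic operations, differentiation, integration and composition [19]. Theorems 1(b) and 2(a) thus exclude every finite formula built in this way.

Theorem 1(b) covers, for every irrational $\beta$, all exponents $\alpha=\beta(r+1)/2-1$ corresponding to an integer rectangularity $r\ge0$.

## 4. Recursion relation and expansion at the origin

The two ensembles can be treated together. Put
$$\begin{aligned}
&\text{hard edge:}&& w_j=1/x_j, &&(\varepsilon,\delta)=(1/n,\,0),\\
&\text{bulk:}&& w_j=\delta\cot\delta x_j, &&(\varepsilon,\delta)=(0,\,1/(2n)).
\end{aligned}$$
With $e_k$ the elementary symmetric polynomials, define
$$V_k(s)=\mathbb E\big[e_k(w)\,\mathbf 1\{\max_j w_j<1/s\}\big],$$
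and set $V_k=0$ for $k<0$ or $k>n$. We show in appendix A that
$$\begin{aligned}
(1+\delta^2s^2)\,sV_k'={}&(\gamma_k-k)V_k+s(k+1)(\alpha+\theta k)V_{k+1}\\
&-\varepsilon\big[(n-k+1)V_{k-1}+s(n-k)V_k\big]\\
&+\theta\delta^2(n-k+1)\big[(n-k+2)V_{k-2}+s(n-k)V_{k-1}\big].
\end{aligned}\tag{3}$$

At the hard edge, $V_k$ is obtained by lowering the exponent of $k$ eigenvalues from $\alpha$ to $\alpha-1$. Thus (3) is the recursion of [12], written for the distribution function and indexed from the opposite end. With this indexing its coefficients converge as $n\to\infty$.

Let $\mathcal R$ be the ring of formal series $\sum_\mu c_\mu(\log s)s^\mu$. Here the $c_\mu$ are polynomials, and only finitely many of the real exponents $\mu$ lie below any given bound. This ring is an integral domain. A hat denotes the asymptotic expansion in $\mathcal R$ as $s\downarrow0$.

**Proposition 1.** *At the hard edge assume $\alpha+j\theta\notin\mathbb Z$ for all $j\in\mathbb N_0$. In the bulk let $\beta>0$ be arbitrary.*

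*(i) Along a subsequence of $n$, each $V_k$ converges locally uniformly on $(0,\infty)$ with all derivatives. The limit of $V_0$ is $F$ at the hard edge and $-2\pi E'$ in the bulk.*

*(ii) The limit of $V_k$ has a termwise differentiable expansion in $\mathcal R$, with exponents in $\bigcup_{l\ge0}(\gamma_l-\min(k,l)+\mathbb N_0)$. Its coefficients are the limits of those at finite $n$.*

*(iii) At the hard edge, suppose $\gamma_k-\gamma_l\notin\mathbb Z$ for all $l\ne k$. Then the coefficient of $s^{\gamma_k}$ in $\hat F$ is the nonzero constant*
$$C_k=\frac{\theta^{\gamma_k-k}}{k!}\prod_{j=0}^{k-1}\frac{\Gamma(1+j\theta)\,\Gamma(1+(j+1)\theta)\,\Gamma(-\alpha-1-(k-1+j)\theta)}{\Gamma(-\alpha-j\theta)\,\Gamma(\alpha+1+j\theta)\,\Gamma(\alpha+1+(k+j)\theta)}. \tag{4}$$

The proof is in appendix B. For $\beta=2$, expansions of this form occur in the work of Gamayun, Iorgov and Lisovyy [20].

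We also need the first power series in the expansion of the density. For a cell in row $i$ and column $j$, put
$$\xi_{ij}=j-1-\alpha-\theta(i+1),\qquad \eta_{ij}=j-1-\theta(i+1).$$
Put $\zeta_{ij}=1$ at the hard edge and $\zeta_{ij}=j-1-\alpha/2-\theta i$ in the bulk. The latter equals $\eta_{ij}$ when $\alpha=\beta$.

For a partition $\kappa$, let $h_\kappa=\prod(a+\theta l+\theta)$ and $h'_\kappa=\prod(a+\theta l+1)$. The products run over the cells of $\kappa$, with $a$ and $l$ their arm and leg lengths. Define
$$\Psi(z)=\sum_{N\ge0}\psi_Nz^N,\qquad \psi_N=\sum_{|\kappa|=N}\frac{\theta^N}{h_\kappa h'_\kappa}\prod_{(i,j)\in\kappa}\frac{\eta_{ij}\zeta_{ij}}{\xi_{ij}},\qquad \Xi_N=\prod_{ij\le N}\xi_{ij}. \tag{5}$$

**Proposition 2.** *(i) Let $\theta$ be irrational and $\alpha=\rho+\sigma\theta$ with $\rho,\sigma\in\mathbb Q$ and $\sigma>0$. (In the bulk, $\rho=0$ and $\sigma=2$.) Then*
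$$\hat f=\sum_{k\ge1}s^{\gamma_k-1}G_k(s),\qquad G_1(s)=\begin{cases}c\,\Psi(-s)&\text{(hard edge)},\\ c\,e^{-\mathrm i\theta s}\,\Psi(-\mathrm is)&\text{(bulk)},\end{cases} \tag{6}$$
*where the $G_k$ are formal power series and $c>0$.*

*(ii) In the bulk with $\theta=u/q$ in lowest terms and $q>2$, equation (6) holds for the terms with exponent below $u-1$.*

*(iii) With $\alpha,\theta$ regarded as indeterminates, $\Xi_N\psi_N\in\mathbb Z[\tfrac12,\tfrac1{N!}][\alpha,\theta]$.*

The proof is in appendix C.

## 5. Linear equations at the exceptional exponents

We prove Theorem 1(a) by the null vector method of [21].

Suppose first that $\alpha+\theta k=0$ for some $k\in\mathbb N_0$, necessarily with $k\le j$. Then (3) closes on $V_0,\dots,V_k$. By appendix A these functions are locally bounded uniformly in $n$. Hence $F$ is a component of a linear system of size $k+1$, and we are done.

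Otherwise appendix A bounds every $V_k$. For $g$ in the ring $\Lambda=\mathbb C[p_1,p_2,\dots]$ of symmetric functions, write
$$\langle g\rangle=\mathbb E\big[g(w)\mathbf 1\{\min_i x_i>s\}\big].$$
When $0\le w_i\le1/s$, a monomial symmetric function with $k$ parts is at most a constant, depending on $s$, times $e_k$. So every $\langle g\rangle$ is locally bounded uniformly in $n$.

Let $W=|\Delta|^\beta\prod x_i^\alpha$. For $l\ge1$ define $\mathcal L_l$ by $\sum_i\partial_i(x_i^{1-l}gW)=(\mathcal L_lg)W$. Direct calculation gives
$$\mathcal L_l=-\sum_{r\ge1}rp_{r+l}\frac{\partial}{\partial p_r}-\theta\sum_{r=1}^{l-1}p_rp_{l-r}+\big(\alpha+(\theta-1)(l-1)\big)p_l ,$$
whatever the number of variables. Integration by parts yields
$$\langle\mathcal L_lg\rangle-n^{-1}\langle p_{l-1}g\rangle=s^{1-l}\partial_s\langle g\rangle,$$
with $p_0=n$. A subsequential limit therefore satisfies
$$\langle\mathcal L_1g\rangle=(\partial_s+1)\langle g\rangle,\qquad \langle\mathcal L_lg\rangle=s^{1-l}\partial_s\langle g\rangle\quad(l\ge2),\qquad\langle1\rangle=F. \tag{7}$$

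We use two standard facts about the Virasoro algebra [22].

- The operators $-\mathcal L_l$ are the generators $L_{-l}$ of an oscillator representation on $\Lambda$, in which $1$ is a highest weight vector.
- A nonzero singular vector of degree $N$ in a Verma module has a nonzero coefficient of $L_{-1}^N$.

The first fact gives a graded homomorphism from a Verma module to $\Lambda$. The two spaces have equal dimensions in each degree.

Now consider the functional
$$g\mapsto\oint g(1/x)\,|\Delta(x)|^\beta\prod_{i=1}^{j+1}x_i^m\,dx_i$$
on the unit torus in $j+1$ variables. Since $m=\alpha+\theta j$, its weight has the same logarithmic derivatives as $W$. It therefore vanishes on every $\mathcal L_l\Lambda$. It does not vanish on $e_{j+1}^{m+1}$.

The homomorphism is thus not surjective in degree $(m+1)(j+1)$, so it has a kernel there. A kernel element of least degree $N\le(m+1)(j+1)$ is a singular vector. By (7) and the second fact, it gives an equation $\partial_s^NF+\dots=0$ with coefficients in $\mathbb C[1/s]$. ∎

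For example, $\alpha=1$ gives $(\theta\mathcal L_1^2+\mathcal L_2)1=0$, and hence $\theta s(\partial_s+1)^2F+F'=0$. For $\beta=2$ this agrees with the known formula $F=e^{-s}I_0(2\sqrt s)$.

## 6. Absence of algebraic differential equations

An equation satisfied by $F$, $E$ or $f$ is also satisfied by its expansion. We therefore work in $\mathcal R$. We write equations as $Q[g]=0$, where $Q$ is a polynomial in $s,g,\vartheta g,\dots,\vartheta^rg$ and $\vartheta=s\,d/ds$.

The following is the argument of Hurwitz and Ostrowski [17, 18].

**Lemma 1.** *Let $g\in\mathcal R$ be differentially algebraic, with non-negative exponents. There are a polynomial $Q$, a number $\nu\ge0$ and a nonzero polynomial $I$ with coefficients in $\mathbb C[\log s]$ that have the following property. Suppose $\mu>\nu$ and the coefficient of $s^\mu$ in $g$ is a constant $c_\mu$. Then*
$$c_\mu I(\mu)=-[s^{\mu+\nu}]\,Q[g_{<\mu}], \tag{8}$$
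*where $g_{<\mu}$ is the sum of the terms of $g$ with exponent below $\mu$. If $g$ is a power series over a field $K\subset\mathbb C$, then $Q$ and $I$ can be taken over $K$.*

*Proof.* The condition $Q[g]=0$ is linear in the coefficients of $Q$, so in the last case we may work over $K$. Choose $Q$ of least degree in the variables $\vartheta^ig$. Its partial derivatives $Q_i[g]$ are then not all zero.

Let $\nu$ be the least exponent occurring in them, and put $I(\mu)=\sum_i\mu^i\,[s^\nu]Q_i[g]$. Taylor's formula gives
$$Q[g_{<\mu}]=-\sum_iQ_i[g]\,\vartheta^i(g-g_{<\mu})+(\text{terms of exponent at least }2\mu).$$
Comparing coefficients of $s^{\mu+\nu}$ proves (8). ∎

In sections 6.1 and 6.2, $\theta$ is irrational and $\alpha+j\theta\notin\mathbb Z$ for all $j\in\mathbb N_0$.

### 6.1. Obstruction from the exponents

Consider the hard edge. Suppose that either $\alpha\notin\mathbb Q+\mathbb Q\theta$, or $\alpha=\rho+\sigma\theta$ with rational $\rho$ and rational $\sigma\le0$. In the second case $\rho+1\ge\alpha+1>0$. In both cases there is therefore a $\mathbb Q$-linear map $\phi:\mathbb R\to\mathbb R$ with
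$$\phi(1)=1,\qquad\phi(\theta)=0,\qquad\phi(\alpha+1)>0 .$$

We have $\gamma_k-\gamma_l=(k-l)(\alpha+1+\theta(k+l-1))$. The second factor is rational for at most one value of $k+l$. Hence Proposition 1(iii) applies to all large $k$.

Assume that $\hat F$ is differentially algebraic. For large $k$ the left side of (8) at $\mu=\gamma_k$ is nonzero. The sequence $\gamma_l$ is strictly increasing, so Proposition 1(ii) gives
$$\gamma_k+\nu=\gamma_{k_1}+\dots+\gamma_{k_d}+N,\qquad 0\le k_i<k,\quad N\in\mathbb N_0 . \tag{9}$$

Put $h=k-\sum k_i$. Applying $\phi$ to (9) gives $N=h\,\phi(\alpha+1)+\phi(\nu)$. Thus $h\ge-c_0$ for a constant $c_0\ge0$. Substituting this value of $N$ into (9) gives
$$k^2-\sum_ik_i^2=c_1h+c_2, \tag{10}$$
with $c_1,c_2$ independent of $k$.

Let $t=k-\max k_i\ge1$, so that $-c_0\le h\le t$. There are two cases.

- If $t>2c_0$, then $\sum k_i^2\le(k-t)(k+c_0)$. The left side of (10) is at least $kt/2$, while the right side is at most $(|c_1|+|c_2|)t$.
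- If $t\le2c_0$, the $k_i$ other than the largest sum to at most $3c_0$. The left side of (10) is at least $2k-1-9c_0^2$, while the right side is bounded.

Both are impossible for large $k$. This proves Theorem 1(b) for these values of $\alpha$.

### 6.2. Obstruction from the denominators

It remains to treat $\alpha=\rho+\sigma\theta$ with rational $\rho$ and rational $\sigma>0$. This case includes the bulk.

Suppose that $F$, $E$ or $f$ is differentially algebraic. The differentially algebraic elements of the fraction field of $\mathcal R$ form a differential field, so $Q[\hat f]=0$ for some $Q\ne0$.

Grade each exponent in $\mathbb Q+\mathbb Q\theta$ by its coefficient of $\theta$. The $k$th term of (6) has grade $k(\sigma+k-1)$, which is positive and strictly increasing in $k$. Let $Q_d$ be the nonzero homogeneous part of $Q$ of least degree $d$ in the variables $\vartheta^ig$. The part of grade $d\sigma$ in $Q[\hat f]=0$ reads
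$$Q_d[s^\alpha G_1]=0. \tag{11}$$
Hence $\Psi$ is differentially algebraic. Its coefficients lie in $K=\mathbb Q(\theta)$.

For a large number $X$, we use the word *place* for the following valuations $v$ of $K$.

- If $\theta$ is transcendental, a place is the order of vanishing at a rational value of $\theta$.
- If $\theta$ is algebraic, a place is the valuation at a prime ideal of residue characteristic greater than $X$.

In both cases, for a fixed polynomial $R\in K[x]$, each nonzero value $R(l)$ at an integer $|l|\le3X$ has positive valuation at only $O(1)$ places. In the first case its degree in $\theta$ is bounded. In the second it has bounded denominator and norm $X^{O(1)}$.

Let $\mathcal N(X)$ be the number of places $v$ with $v(\xi_{ij})>0$ for some $i,j\ge1$ satisfying $ij\le X$.

**Lemma 2.** *If $\theta$ is irrational and $\alpha=\rho+\sigma\theta$ with $\rho,\sigma\in\mathbb Q$ and $\sigma>0$, then $\mathcal N(X)/X\to\infty$.*

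This is proved in appendix D. We obtain a contradiction by showing that $\mathcal N(X)=O(X)$.

Apply Lemma 1 to $\Psi$ over $K$. Choose an integer $N_0>\nu$ such that $I(N)\ne0$ for $N>N_0$. Discard the finitely many places at which $\theta$ is not a unit, or at which one of $\alpha$, $\psi_0,\dots,\psi_{N_0}$ or the coefficients of the polynomials $Q$, $I$ of Lemma 1 is not integral. At the remaining places, induction in (8) gives
$$v(\psi_N)<0\ \Longrightarrow\ v(I(l))>0\ \text{ for some }N_0<l\le N. \tag{12}$$

Take a remaining place counted by $\mathcal N(X)$. Choose a cell $(i,j)$ with $v(\xi_{ij})>0$ and with $N=ij$ as small as possible. Let $\kappa$ be the rectangle with $i$ rows and $j$ columns. There are three cases.

**I.** Another cell with $i'j'=N$ has $v(\xi_{i'j'})>0$. We have
$$i\,\xi_{ij}-i'\xi_{i'j'}=(i'-i)\big(1+\alpha+\theta(i+i'+1)\big),$$
and $i'-i$ is a unit. So $v$ is positive at one of the nonzero numbers $1+\alpha+\theta l$ with $0\le l\le2X+1$.

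**II.** Some cell $(i',j')\in\kappa$ has $v(\eta_{i'j'})>0$. Then $v$ is positive at
$$\xi_{ij}-\eta_{i'j'}=\xi_{i-i'-1,\;j-j'+1}.$$
Minimality of $N$ forces $i-i'\in\{0,1\}$. So $v$ is positive at one of the nonzero numbers $l-\alpha$ or $l-\alpha-\theta$ with $0\le l<X$.

**III.** Neither I nor II holds. The only partition of $N$ containing $(i,j)$ is $\kappa$. By (5),
$$h_\kappa h'_\kappa\;\Xi_N\psi_N\equiv\theta^N\prod_{(a,b)\in\kappa}\eta_{ab}\zeta_{ab}\prod_{ab\le N,\ (a,b)\notin\kappa}\xi_{ab}\pmod{\xi_{ij}}.$$
This congruence holds in the ring of Proposition 2(iii), because both sides belong to that ring and $-\xi_{ij}$ is monic in $\alpha$.

After specialization the right side is a unit at $v$, since $\zeta_{ab}$ is $1$ or $\eta_{ab}$. Hence $\Xi_N\psi_N$ is a unit. As $v(\Xi_N)>0$, we obtain $v(\psi_N)<0$. By (12), $v$ is positive at some $I(l)$ with $N_0<l\le X$.

Each case accounts for $O(X)$ places, which contradicts Lemma 2. This completes the proofs of Theorems 1(b) and 2(a). ∎

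### 6.3. Equations of bounded order and degree

We prove Theorem 2(b). In the bulk, consider (11) for homogeneous $Q_d$ of bounded order and degree. It is an infinite linear system for the finitely many coefficients of $Q_d$, with entries rational in $\theta$.

By section 6.2, the system has only the zero solution when $\theta$ is transcendental. For each $d$, some maximal minor is therefore a nonzero rational function of $\theta$. Fix a compact subset of $(0,\infty)$ and choose $T$ such that, for $\theta$ in this set, the rows of these minors correspond to exponents below $T$.

Suppose infinitely many $\theta$ in the compact set admit an equation within the given bounds. By Theorem 2(a) they are rational, say $\theta=u/q$ in lowest terms. Both $u$ and $q$ tend to infinity along them.

Once $u>T+1$ and $q>2$, Proposition 2(ii) describes all terms of $\hat f$ with exponent below $T$. Every exponent below $T$ in $Q[\hat f]$ has the form $N+\theta t$ with $N,t\in\mathbb N_0$ and $t<q$. Different values of $t$ give different classes modulo $\mathbb Z$. The grading argument therefore proves (11) for all exponents below $T$.

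Thus $\theta$ is a zero or a pole of one of the chosen minors. There are only finitely many such values, a contradiction. ∎

## 7. Summary and Conclusion

The recursion for the smallest eigenvalue has a limit in infinite dimension, and this limit controls the hard edge and bulk distributions to all orders at the origin. For irrational $\beta$ it gives a complete answer to the existence of algebraic differential equations. The hard edge distribution satisfies a linear one when $\alpha+j\beta/2$ is an integer for some $j\in\mathbb N_0$, and none otherwise. The bulk spacing distribution satisfies none.

An extension of the Jimbo-Miwa-Môri-Sato equation can therefore exist only at rational $\beta$. Its order or degree must grow along any convergent sequence of distinct values with positive limit. The method does not reach the Tracy-Widom distribution, since it relies on the regular singular point at $s=0$.

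## Appendix A. Proof of the recursion and uniform bounds

**The recursion.** The event $\max w_j<1/s$ is the event $\min x_j>x_0$. Here $x_0=s$ at the hard edge and $x_0=\delta^{-1}\arctan\delta s$ in the bulk, so $ds/dx_0=1+\delta^2s^2$. In both cases
$$\partial_j\log P=\alpha w_j-\varepsilon+2\theta\sum_{i\ne j}\frac{w_iw_j+\delta^2}{w_i-w_j}.$$

Let superscripts indicate omitted variables, and put $g_j=e_{k-1}^{(j)}+se_k^{(j)}$. This function does not depend on $x_j$, and it equals $se_k$ when $x_j=x_0$. The density $P$ is absolutely continuous in $x_j$ and vanishes at the upper end of its range. Hence
$$s\frac{dV_k}{dx_0}=\sum_j\int_{\min x>x_0}g_j\,\partial_jP\,dx .$$
In the bulk these integrals converge because $\alpha>0$. Equation (3) now follows from the identities
$$\sum_jw_jg_j=ke_k+s(k+1)e_{k+1},\qquad\sum_jg_j=(n-k+1)e_{k-1}+s(n-k)e_k,$$
$$g_j-g_i=(w_i-w_j)\big(e^{(ij)}_{k-2}+se^{(ij)}_{k-1}\big),$$
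$$2\sum_{i<j}w_iw_je_r^{(ij)}=(r+2)(r+1)e_{r+2},\qquad2\sum_{i<j}e^{(ij)}_r=(n-r)(n-r-1)e_r .$$

**Bounds at the hard edge.** All constants below are independent of $n$. Each $V_k$ is non-negative and non-increasing. Divide (3) by $s$ and integrate over $(s/2,s)$. For $s$ in a bounded interval this gives
$$|\alpha+\theta k|\,sV_{k+1}(s)\le C\big(V_k(s/2)+V_{k-1}(s/2)\big).$$
Since $V_0\le1$, we get $V_k=O(s^{-k})$ provided $\alpha+\theta l\ne0$ for $0\le l<k$.

For all large $k$ we have $\alpha+\theta k\ge0$ and $\gamma_k-k\ge2$. For these $k$, equation (3) and $V_k'\le0$ give $V_k\le V_{k-1}$ on $(0,1]$. If no $\alpha+\theta l$ vanishes, there is consequently an exponent $A$, independent of $k$, such that
$$|V_k(s)|\le C(k)\,s^{-A},\qquad0<s\le1. \tag{13}$$

**Bounds in the bulk.** The variables $y_j=w_j/\delta$ have density proportional to
$$|\Delta(y)|^\beta\prod_j(1+y_j^2)^{-\theta(n-1)-1-\alpha/2}.$$
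These measures are consistent in the following sense [23]. If $(d_j)$ is an independent Dirichlet$(\theta,\dots,\theta)$ vector, then the zeros of $\sum_jd_j\prod_{i\ne j}(z-y_i)$ have the same law with $n$ replaced by $n-1$.

The conditional mean of this polynomial is $n^{-1}\partial_z\prod_i(z-y_i)$. Iterating down to $k$ points $y'$ gives
$$\mathbb E[y'_1\cdots y'_k\mid y]=e_k(y)\Big/\binom nk ,$$
a device also used in [24]. By Jensen's inequality,
$$|V_k|\le\delta^k\binom nk\,\mathbb E|y'_1\cdots y'_k|.$$
The last expectation is finite for $\alpha>0$ and does not depend on $n$. So each $V_k$ is bounded uniformly in $n$ and $s$, and (13) holds again.

## Appendix B. Proof of Proposition 1

**Uniform expansions.** Increase $A$ so that $-A\notin\gamma_l+\mathbb Z$ for every $l$. We claim that for each $M\in-A+\mathbb N_0$ and each $k$,
$$V_k(s)=\sum c_{\mu,r}\,s^\mu(\log s)^r+O(s^M)\quad\text{on }(0,1].$$
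The sum is over a finite set independent of $n$, with $\mu<M$ in the set stated in part (ii). The coefficients and the error constant are bounded in $n$.

For $M=-A$ this is (13). To pass from $M$ to $M+1$, use induction on $k$. Equation (3) has the form
$$sV_k'-(\gamma_k-k)V_k=R_k,$$
where $R_k$ is a combination of $V_{k-2}$, $V_{k-1}$, $sV_k$ and $sV_{k+1}$. The coefficients of this combination are analytic and uniformly bounded on $|s|\le3/2$. Thus $R_k$ has an expansion of the required kind with error $O(s^{M+1})$.

Solve the equation explicitly for each term of that expansion. For the error term, integrate from $0$ if $\gamma_k-k<M+1$ and from $1$ otherwise. The result is $O(s^{M+1})$ in both cases. What remains is a multiple of $s^{\gamma_k-k}$, whose coefficient is bounded because $V_k(1)$ is. This proves the claim.

**Passage to the limit.** Equation (3) and appendix A bound all derivatives on compact sets. A diagonal subsequence makes all the functions and all the expansion coefficients converge.

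At the hard edge the limit of $V_0$ is $F$. In the bulk, the probability that an arc of length $x_0$ is empty has derivative $-\frac{n+1}{2\pi n}V_0$, so the limit is $-2\pi E'$. By the limiting recursion every derivative has an expansion in $\mathcal R$, which justifies termwise differentiation. This proves (i) and (ii).

**The coefficient $C_k$.** Fix $n>k$. Let $Z_r(a)$ be the integral of the weight in (1) with $r$ variables and exponent $a$, keeping the factor $e^{-x/n}$.

The unnormalized vector $Z_n(\alpha)(V_0,\dots,V_n)$ is entire in $\alpha$. It solves (3), which has a regular singularity at $0$ with exponents $\gamma_l-l$. Consider the connected set of complex $\alpha$ on which $\gamma_k-\gamma_l\notin\mathbb Z$ for all $l\ne k$ with $l\le n$. There the monodromy eigenvalue $e^{2\pi\mathrm i\gamma_k}$ is simple. The coefficient of $s^{\gamma_k}$ in $Z_n(\alpha)V_0$ is therefore free of logarithms and holomorphic in $\alpha$.

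We compute it for $-1-2\theta k<\alpha<-1-2\theta(k-1)$. Order the variables and scale the $k$ smallest by $s$. Monotone convergence gives
$$\lim_{s\downarrow0}s^{-\gamma_k}Z_n(\alpha)V_0(s)=\binom nkZ_{n-k}(\alpha+2\theta k)\int_{(1,\infty)^k}|\Delta(z)|^\beta\prod_iz_i^\alpha\,dz .$$
Both integrals converge in this range. After the substitution $z_i\to1/z_i$, Selberg's formula [3] evaluates the last one as
$$\prod_{j=0}^{k-1}\frac{\Gamma(-\alpha-1-(k-1+j)\theta)\,\Gamma(1+j\theta)\,\Gamma(1+(j+1)\theta)}{\Gamma(-\alpha-j\theta)\,\Gamma(1+\theta)} .$$

Continue analytically to the given $\alpha$. The Laguerre form of Selberg's formula and Stirling's formula give
$$\binom nk\frac{Z_{n-k}(\alpha+2\theta k)}{Z_n(\alpha)}\longrightarrow\frac{\theta^{\gamma_k-k}\,\Gamma(1+\theta)^k}{k!\,\prod_{j=0}^{2k-1}\Gamma(\alpha+1+j\theta)}\qquad(n\to\infty).$$
This proves (4). No gamma function in (4) is evaluated at a pole, so $C_k\ne0$. ∎

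## Appendix C. Proof of Proposition 2

**Formal solutions.** Under the assumptions of (i), the $\gamma_k$ are distinct modulo $\mathbb Z$. In appendix B the forcing term $R_k$ then never contains the exponent $\gamma_k-k$, so no logarithms arise. The terms whose exponents lie in any one class modulo $\mathbb Z$ solve (3) separately.

Write the part of $V_k$ in the class of $\alpha$ as $\sum_{N\ge0}v_{k,N}s^{\alpha+N}$. Equation (3) determines all $v_{k,N}$ from $v_{1,0}$, by induction on $N$ and then on $k$. The step $(k,N)$ divides by
$$N-(k-1)(\alpha+\theta k). \tag{14}$$
Since $(\alpha+1)v_{0,1}=\alpha v_{1,0}$, normalizing the leading coefficient of $-V_0'$ requires one further division by $\alpha$.

The normalized coefficients are therefore rational in $\alpha$ and $\theta$, both at finite $n$ and in the limit. Every nonconstant irreducible factor of their denominators involves $\alpha$.

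The class of $0$ is determined in the same way by the constant term of $V_0$. For large $\alpha$ we have $V_0=1+O(s^{\alpha+1})$. By rationality, this class contributes only a constant to $V_0$, and nothing to $\hat f$.

**Identification of $G_1$.** Fixing the smallest point at $x_0$ gives
$$-V_0'(s)=c_n\,s^\alpha\,\omega_n(s)\,\Big\langle\prod_{j=1}^{n-1}(1-sw_j)_+^{\beta}\Big\rangle. \tag{15}$$
The average is over $n-1$ points with exponent $\alpha'=\alpha+\beta$. The factor $\omega_n$ is $e^{-s/n}$ at the hard edge and $(1+\delta^2s^2)^{-1-\alpha/2-\theta(n-1)}$ in the bulk. In both cases it tends to $1$ coefficientwise.

The Selberg and Morris integrals [3] give $c_n\to c>0$. At the hard edge
$$c=\frac{\theta^\alpha\,\Gamma(1+\theta)}{\Gamma(1+\alpha)\Gamma(1+\alpha+\theta)},$$
and in the bulk there is an additional factor $\Gamma(1+\alpha/2)^2/(2\pi)$.

For fixed $n$ and $N$ and sufficiently large $\alpha$, the $w_j$ have enough moments to expand (15) under the average up to order $N$. By rationality in $\alpha$, this computes the normalized coefficients for all $\alpha$.

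Write $[z]_\kappa=\prod_{(i,j)\in\kappa}(z+j-1-\theta(i-1))$, and let $P_\kappa$ be the monic Jack polynomials with parameter $1/\theta$. We have [25]
$$\prod_j(1-sw_j)^\beta=\sum_\kappa\frac{[-\beta]_\kappa}{h'_\kappa}s^{|\kappa|}P_\kappa(w),\qquad P_\kappa(1^r)=\frac{[\theta r]_\kappa}{h_\kappa}.$$
Kadell's integral [26] states that the average of $P_\kappa(t)$ for $r$ points with Jacobi weight $t^a(1-t)^b$ is
$$P_\kappa(1^r)\,\frac{[a+1+\theta(r-1)]_\kappa}{[a+b+2+2\theta(r-1)]_\kappa}.$$

At the hard edge, apply its Laguerre limit to the complement of $\kappa$ in a rectangle. This gives
$$\langle P_\kappa(w)\rangle=(-1/n)^{|\kappa|}\,\frac{P_\kappa(1^{n-1})}{[-\alpha']_\kappa}.$$

In the bulk, $t_j=(1+\mathrm iw_j/\delta)/2$ has the Jacobi weight on the line $\operatorname{Re}t=\frac12$, with $a=b=-\theta(n-2)-1-\alpha'/2$. Integration by parts with the Jacobi differential operator gives the same triangular equations for the moments on this line as on $[0,1]$. These equations determine the moments as rational functions of $a$ and $b$. Hence
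$$\langle P_\kappa(t)\rangle=P_\kappa(1^{n-1})\,\frac{[-\alpha'/2]_\kappa}{[-\alpha']_\kappa}.$$
We also have
$$1-sw_j=(1-\mathrm i\delta s)\Big(1+\frac{2\mathrm i\delta s}{1-\mathrm i\delta s}\,t_j\Big).$$
Substituting these formulae into (15) and letting $n\to\infty$ proves (i).

**Rational $\theta$.** In the bulk $\gamma_l-l=\theta l(l+1)$. Exponents below $u$ in any $V_k$ therefore come only from indices $l$ with $l(l+1)<q$. These $\gamma_l$ are distinct modulo $\mathbb Z$, and they include $l=0,1$. The preceding argument thus applies to the terms of $V_k$ with exponent below $u$. This proves (ii).

**Integrality.** By (5), $\Xi_N\psi_N$ is an element of $\mathbb Z[\frac12][\alpha,\theta]$ divided by a product of hook factors, which depend on $\theta$ alone. By the discussion following (14), the reduced denominator of $\psi_N$ has no nonconstant factor depending on $\theta$ alone. In the bulk, multiplication by $e^{\mathrm i\theta s}$ does not affect this property.

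Hence $\Xi_N\psi_N\in\mathbb Q[\alpha,\theta]$. Each hook factor has integer coefficients between $0$ and $N$, so its content is a unit in $\mathbb Z[1/N!]$. Gauss's lemma gives (iii). ∎

## Appendix D. Proof of Lemma 2

Let $D$ be the least common denominator of $\rho$ and $\sigma$. Then
$$D\xi_{ij}=a-\theta b,\qquad a=D(j-1-\rho),\quad b=D(i+1+\sigma)>0,$$
and $\gcd(a,b,D)=1$. Call a cell *primitive* if $\gcd(a,b)=1$. Different primitive cells have different ratios $a/b$.

For fixed $i$, the primitive values of $j$ form a union of residue classes modulo $b$. Their density is at least $\varphi(b)/b$, where $\varphi$ is Euler's function. Let $n_i$ be the number of them with $j\le X/i$. For fixed $J$,
$$\liminf_{X\to\infty}\frac1X\sum_{i\le J}n_i\ge H(J):=\sum_{i\le J}\frac{\varphi(b)}{i\,b}.$$
Since $\varphi(b)/b\gg1/\log b$, we have $H(J)\to\infty$.

If $\theta$ is transcendental, each primitive cell gives its own place $\theta=a/b$, and the lemma follows.

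If $\theta$ is algebraic of degree $d\ge2$, we use the method of Chebyshev and Nagell [27]. Fix $J$. Choose $L\ge1$ such that $|ab'-a'b|\le LX$ for any two of the cells counted above.

Let $\Pi$ be the minimal polynomial of $\theta$ over $\mathbb Z$. For fixed $i$, the expression $\Pi_i(j)=b^d\Pi(a/b)$ is an integer polynomial in $j$ of degree $d$, irreducible over $\mathbb Q$. Summing over the primitive $j\le X/i$ gives
$$\sum_j\log|\Pi_i(j)|=d\,n_i\log X+O(X). \tag{16}$$

Let $r(p)$ be the number of roots of $\Pi_i$ modulo a prime $p$. For all but finitely many $p$, the number of these $j$ with $p^l\mid\Pi_i(j)$ is $r(p)(n_ip^{-l}+O(1))$. Only $l=O(\log X/\log p)$ can occur. Each exceptional prime contributes $O(X)$ to (16), because a separable polynomial has a bounded number of roots modulo $p^l$.

Mertens' theorem for number fields gives $\sum_{p\le Y}r(p)\log p/p=\log Y+O(1)$. The primes $p\le LX$ therefore contribute at most $n_i\log X+O(X)$ to (16). The larger primes contribute at least $(d-1)n_i\log X-O(X)$.

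A single $j$ contributes at most $d\log X+O(1)$. Hence, for large $X$, at least $n_i/3$ of these cells have a prime factor $p>LX$ of $\Pi_i(j)$.

For each such cell, some prime ideal above $p$ has positive valuation at $a-\theta b$, and hence at $\xi_{ij}$. Two cells cannot share this ideal, since $p$ would then divide the nonzero integer $ab'-a'b$. It follows that $\liminf\mathcal N(X)/X\ge H(J)/3$ for every $J$. ∎
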